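# A SHORT PROOF THAT EXACT SHAPLEY CREDIT CAN REVERSE A POLICY UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual Shapley scores can conserve return and order the actions correctly at every state, yet move a policy downhill. This is the main theorem of *The Gap Between Shapley-Based Causal Attribution and Policy Optimization*. We give a simpler proof, using a deterministic MDP with three states and a return that is linear in the actions. One formula gives every coalition value, and each score after the first is an average of two numbers. The argument treats all horizons at once and enumerates no trajectories. It also gives slightly more: every action ranking is strict, and the return falls for every positive step size.

## 1 INTRODUCTION

A credit-assignment rule divides the outcome of an episode among its decisions, and a learner may then treat the shares as rewards. Counterfactual Shapley Credit Assignment (Li et al., 2026) obtains the shares by resampling subsets of actions and taking Shapley values. Do shares that are correct as an explanation also point in a good direction for learning?

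Anonymous (n.d., Theorem 1), called the *source paper* below, shows that they need not. Its proof mixes two tasks that pull a shared parameter in opposite directions. One task rewards a product of two actions, and the Shapley update weakens its pull. The proof tabulates coalition values and updates by trajectory, checks the rankings at six states, and reaches longer horizons by adding dummy players.

We observe that neither the product nor the second task is needed. The counterfactual simulator reuses an action only if it reaches the state where that action was taken. If the state remembers the first action, resampling that action can therefore erase all the later ones. The first action then collects part of their credit, even though it has no effect on their rewards.

This note provides:

- **A short proof of the full theorem.** It starts from the definition of the scores and uses no result of the source paper. The whole argument is Appendix A.2.
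- **An isolated cause for the failure.** In our example, deleting one reward-irrelevant bit from the state turns the reversed update into the true gradient.

## 2 Remembered Actions and Reversed Updates

### 2.1 A Linear Two-Step Task

Let $A_1,A_2$ be independent uniform signs, let the second state be $S_2=A_1$, and let the return be

$$Y=-7A_1+8A_2 .$$

What is gained by retaining $A_2$ in a counterfactual run? If $A_1$ is also retained, the run reaches the factual state and reuses $A_2$, which contributes $8A_2$. If $A_1$ is resampled, the run reaches that state half the time, and the contribution is $4A_2$. The Shapley score of the second step is the average, and the first step receives the rest:

$$\phi_2=6A_2,\qquad \phi_1=-7A_1+2A_2 .$$

Each score depends on its own action with the correct sign. Now let one parameter control the mean of both actions. The true gradient is $-7+8=1$, while the Shapley update is $-7+6=-1$. The coefficient $7$ was chosen simply to lie between $6$ and $8$.

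### 2.2 The Reversal Occurs at Every Horizon

Write $J(\theta)=\mathbb E_{\pi_\theta}[Y]$. At a parameter $\theta_0$, let $\phi_1,\dots,\phi_T$ be the exact Counterfactual Shapley scores with reference policy $\pi_{\theta_0}$, as defined in Appendix A.1, and put $J_{\rm ref}=J(\theta_0)$. Treating the scores as fixed rewards gives the expected return-to-go update

$$h_\phi=\mathbb E_{\pi_{\theta_0}}\Big[\sum_{t=1}^T z_t\sum_{j=t}^T\phi_j\Big],\qquad z_t=\nabla_\theta\log\pi_\theta(A_t\mid S_t)\big|_{\theta=\theta_0}. \tag{1}$$

**Theorem 1** (Correct attribution, reversed update)**.** *For each integer $T\ge2$, there is a deterministic MDP of horizon $T$ with three states and two actions, and a smooth policy with one scalar parameter shared by all states, for which the following hold at $\theta_0=0$.*

1. *On every trajectory, $\sum_{t=1}^T\phi_t=Y-J_{\rm ref}$.*
2. *At every time $t$ and every state $s$ reachable at that time, $\mathbb E[\phi_t\mid S_t=s,A_t=a]$ and $Q_t^{\pi_{\theta_0}}(s,a)$ put the two actions $a$ in the same strict order.*
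3. *The update is $h_\phi=-\nabla J(\theta_0)$, and $J(\theta_0+\eta h_\phi)<J(\theta_0)$ for every $\eta>0$.*

This implies Theorem 1 of the source paper, which permits any MDP, allows ties in the rankings, and asks for a decrease only at small $\eta$.

The construction repeats the second decision of Section 2.1 a total of $T-1$ times and multiplies the first reward by $T-1$. Each later action interacts only with the first, so its score is still $6A_t$. Appendix A.2 gives the proof.

## 3 Reading the Construction

### 3.1 What Causes the Reversal?

The state records $A_1$, although neither the policy nor any later reward uses that information. This record accounts for the entire error.

**Proposition 1** (Forgetting the first action)**.** *In the MDP of Appendix A.2, merge the two noninitial states. Then $J$ is unchanged, and at $\theta_0=0$ the scores equal the rewards and $h_\phi=\nabla J(\theta_0)$.*

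Two descriptions of the same control problem thus give opposite Shapley updates. The proof is in Appendix A.3.

### 3.2 Which Steps Are Removed?

Linearity of the return reduces each coalition value to the means of individual counterfactual actions. Using signs as actions makes every fresh draw contribute zero. Table 1 shows the work that these two choices save.

*Table 1: The two proofs, step by step.*

| Step | Source paper, A.2.4–A.2.5 | This note, A.2 |
|---|---|---|
| Environment | Two random contexts; six states, plus one if $T>2$ | Fixed start; three states |
| Coalition values | A $4\times4$ table, then the second context | One formula |
| Rankings | Six states and the padding state | Two coefficients |
| Expected update | Enumeration in each context | $\mathbb E[A_tA_j]=\mathbf 1\{t=j\}$ |
| Decrease in return | Factoring a quadratic | Sign of $\tanh$ |
| Horizons $T>2$ | Dummy-player extension | No separate step |

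## 4 Related Work

The scoring rule is due to Li et al. (2026) and builds on Shapley (1953). The closest work is the source paper, which contains the only earlier proof of the theorem that we know. We take from it the statement, the use of a state that records $A_1$, and the plan of weakening one of two opposing contributions. Its Theorem 2, which spreads each value residual over the current and earlier steps, also suggested that additive rewards might suffice. The hypothesis of that theorem fails in our example, and we do not use it. The source paper also questions the gradient-equivalence claim of Li et al. (2026, Lemma 3.5). Appendix A.3 checks that our example contradicts that identity as stated.

Misweighting states that share a parameter is an established way to make a policy update fail. It appears for off-policy semi-gradients, also in a three-state MDP (Imani et al., 2018; Graves et al., 2023), for updates that drop a discount factor (Nota & Thomas, 2020), and for gated gradients (Mei & Osband, 2026, Appendix A). What we add is a linear task in which state matching alone produces the wrong weights.

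## 5 Conclusion

One remembered action is enough to move a quarter of every later reward to the first step. This preserves the total credit and every local ranking, and it can reverse the update of a shared parameter.

Like the original theorem, the result is an existence statement for the state-matching counterfactual rule. It does not say how often reversal occurs in practice, and we do not revisit the source paper's compensation method or experiments.

## A Appendix

### A.1 Definition of the Scores

We recall the rule of Li et al. (2026) for a deterministic MDP in which the sampling and reference policies are both $\pi_{\theta_0}$. Fix a factual trajectory $(S_1,A_1,\dots,S_T,A_T)$ and a set $C\subseteq[T]=\{1,\dots,T\}$ of *retained* steps. A counterfactual run starts at $S'_1=S_1$ and chooses its actions as follows:

- If $t\in C$ and $S'_t=S_t$, it reuses the factual action: $A'_t=A_t$.
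- Otherwise, it draws $A'_t$ afresh from $\pi_{\theta_0}(\cdot\mid S'_t)$.

Let $v(C)$ be the expected return of this run, given the factual trajectory. Order $[T]$ uniformly at random, and let $C_t$ be the set of steps placed before $t$. The score of step $t$ is its Shapley value

$$\phi_t=\mathbb E_{\rm order}\big[v(C_t\cup\{t\})-v(C_t)\big]. \tag{2}$$

The increments telescope in each order, so

$$\sum_{t=1}^T\phi_t=v([T])-v(\varnothing). \tag{3}$$

The rule is also written in terms of replaced steps, with the game $f(Z)=Y-v([T]\setminus Z)$. Reversing the random order shows that $f$ gives the same scores.

### A.2 Construction and Proof for Theorem 1

**Construction.** Put $n=T-1$. The states are $0,+1,-1$ and the actions are $\pm1$. The process starts at $0$, moves to the state $A_1$, and stays there. The rewards are $r(0,a)=-7na$ and $r(\pm1,a)=8a$, without discounting, so

$$Y=-7nA_1+8\sum_{t=2}^T A_t .$$

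At every state, let $\pi_\theta(a\mid s)=\tfrac12(1+a\tanh\theta)$. The actions are independent with mean $\tanh\theta$, so $J(\theta)=n\tanh\theta$. At $\theta_0=0$ they are uniform signs, $z_t=A_t$, and $J_{\rm ref}=0$.

**Scores.** Freshly drawn actions have mean zero, so only reused actions contribute to $v(C)$. The first action is reused exactly when $1\in C$. For $t\ge2$, the action $A_t$ is reused exactly when $t\in C$ and $A'_1=A_1$. The event $A_1'=A_1$ has probability $1$ if $1\in C$, and $1/2$ otherwise. Hence

$$v(C)=-7nA_1\,\mathbf 1\{1\in C\}+\big(4+4\cdot\mathbf 1\{1\in C\}\big)\sum_{t\in C\setminus\{1\}}A_t . \tag{4}$$

By (3), the scores sum to $v([T])-v(\varnothing)=Y-0$, which is claim 1.

For $t\ge2$, the increment in (2) is $8A_t$ if step $1$ is placed before $t$, and $4A_t$ otherwise. The two cases are equally likely, and $\phi_1$ is the remainder of $Y$. Therefore

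$$\phi_t=6A_t\quad(t\ge2),\qquad \phi_1=-7nA_1+2\sum_{t=2}^T A_t . \tag{5}$$

**Rankings.** Later actions have conditional mean zero. At $t=1$, the action value and the conditional mean score of action $a$ are thus both $-7na$. At $t\ge2$, in either state, they are $8a$ and $6a$. This is claim 2.

**Update.** Substitute (5) into (1) and use $\mathbb E[A_tA_j]=\mathbf 1\{t=j\}$:

$$h_\phi=\mathbb E[A_1Y]+\sum_{t=2}^T\mathbb E\Big[A_t\sum_{j=t}^T6A_j\Big]=-7n+6n=-n=-J'(0).$$

For every $\eta>0$, it follows that $J(\eta h_\phi)=-n\tanh(\eta n)<0=J(0)$. This is claim 3. ∎

### A.3 Two Further Calculations

Neither calculation is needed for Theorem 1.

**Proof of Proposition 1.** The states $\pm1$ are both absorbing and have the same rewards and policy, so merging them leaves $Y$ and $J$ unchanged. After merging, $S'_t=S_t$ in every counterfactual run, and every retained action is reused. Writing $r_t$ for the factual rewards, we get $v(C)=\sum_{t\in C}r_t$, and hence $\phi_t=r_t$ by (2). Equation (1) now gives $h_\phi=-7n+8n=J'(0)$. ∎

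**The gradient-equivalence identity.** Lemma 3.5 of Li et al. (2026), in the arXiv numbering, asserts that $\mathbb E[\sum_t z_t\phi_t]=\mathbb E[Y\sum_t z_t]$ for every reference policy. In the MDP of Appendix A.2, the left side is $-7n+6n=-n$ by (5), while the right side is $-7n+8n=n$.
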